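# Privacy Ends at the Interpolation Threshold: An Exact Limit on Membership Privacy for Every Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized models are widely suspected of leaking their training data. Against adversaries that see no labels, this has been proved for particular estimators, which leaves open whether a better algorithm could avoid the leak. We show that in high-dimensional regression none can, and that the obstruction begins exactly at the interpolation threshold. Consider $n$ training points, $p$ unknown coefficients with $p/n\to\gamma$, and a label-blind adversary who knows the data distribution and some of the other training inputs. If $\gamma\ge1$, every learner with vanishing membership advantage predicts no better than the zero function, even when the adversary knows an arbitrarily small fraction of the inputs. If $\gamma<1$, an explicit learner explains a constant share of the signal with vanishing advantage, even when the adversary knows all the other inputs. We determine the optimal risk of such learners exactly, for a class of correlated, non-Gaussian features that includes well-conditioned neural network features. Finally, for overparameterized isotropic Gaussian data, we determine the optimal tradeoff at every positive advantage up to constant factors.

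## 1 Introduction

A *membership inference* (MI) attack decides whether a given individual was in a model's training set. The attack is *blind* if it uses no labels. Blind attacks matter because the label, such as a diagnosis, is often the part of a record that an outsider lacks.

Tan, Mason, Javadi and Baraniuk [1] showed that blind attacks on minimum-norm least squares become more effective as the parameter count $p$ grows far beyond the sample size $n$. They also found that ridge regularization can make matters worse, and that discarding features and adding noise give essentially the same tradeoff. They conjectured that the conflict between parameters and privacy holds much more widely. Their theorems concern specific algorithms, however, and a leak in an algorithm may only call for a better one.

*This paper shows that the conflict belongs to the learning problem, and locates it exactly.* Suppose a blind adversary knows the data distribution and a positive fraction of the training inputs. Then learning with vanishing membership advantage is possible if and only if $\lim p/n<1$. Theorem 3.2 gives the best achievable risk on both sides of this threshold. Without a privacy constraint, learning is possible at every ratio $p/n$.

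**Related work.** The closest work is [1], whose blind setting we adopt and extend with known inputs. Later analyses of particular estimators cover regularized classifiers [2] and per-sample vulnerability in least squares [3]. Cheng, Duchi and Kuditipudi [4] show that near-optimal linear estimators must nearly interpolate in overparameterized regression. That is a statement about training error, which requires labels to evaluate.

Lower bounds for all learners come from fingerprinting and tracing [5, 6]. These have been developed for regression [7] and convex optimization [8], and recently extended to reconstruction [9]. The attacks use the target's entire record, and their bounds show no transition at $p=n$. The role of an attacker's knowledge of the population is studied in [10], and knowledge of other training points in [11]. Wide random-feature models can be trained privately at little cost [12]. This is consistent with our results, in which $p$ counts the unknown coefficients of the regression function. To our knowledge, neither a sharp threshold nor an exact optimal risk over all learners was known for blind MI.

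**Contributions.**

1. We prove that $p=n$ is the sharp threshold for learning with vanishing blind advantage, and we compute the optimal risk (Theorem 3.2).
2. We give a label-free fingerprinting identity. For $p>n$ it yields a finite-sample bound for every learner and every label mechanism, including noiseless and binary labels (Theorem 3.5).
3. We give matching defenses on both sides of the threshold (Section 4).
4. We show that the results cover regression on neural network features (Section 5).

## 2 The Membership Inference Problem

The training set consists of $n$ points $(x_i,y_i)$, i.i.d. given $\beta$, with
$$y_i=\langle x_i,\beta\rangle+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\qquad \beta\sim\mathcal N(0,\Omega/p).$$
The inputs, the noise and $\beta$ are independent. We write $X$ for the $n\times p$ input matrix and $W=X^\top X/p$.

**Assumption 2.1.** There is a constant $K\ge1$ such that:

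- $\mathbb Ex=0$ and $\mathbb Exx^\top=I$, and $\langle x,u\rangle$ has sub-Gaussian norm at most $K$ for every unit vector $u$.
- $\operatorname{Var}(x^\top Mx)\le K\|M\|_F^2$ for every symmetric matrix $M$.
- $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_p)$ with $1/K\le\omega_l\le K$.

This assumption holds throughout. The coordinates of $x$ need not be independent. Correlated features are handled by whitening and rotating, which moves their covariance into $\Omega$.

A *learner* is any randomized map from the training set to a function $f$. It may know $\Omega$, $\sigma$ and the law of $x$, and $f$ need not be linear. Its *gain* is its improvement in risk over the zero predictor on a fresh input:
$$G=\mathbb E\langle x,\beta\rangle^2-\mathbb E\big(f(x)-\langle x,\beta\rangle\big)^2.$$

**Experiment 1 (blind MI with $k$ known inputs).** Let $0\le k<n$.

1. Draw $\beta$ and the training set, and run the learner to obtain $f$.
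2. Renumber the training points uniformly at random.
3. Draw a fair bit $m$. If $m=1$, set $x_0=x_{k+1}$. If $m=0$, draw a fresh input $x_0$.
4. The adversary receives $(f,\beta,x_1,\dots,x_k,x_0)$ and guesses $m$.

Knowing $\beta$ amounts to knowing the data distribution. The adversary sees no training label.

**Definition 2.2** (following [13]). The *membership advantage* $\mathrm{Adv}_k$ is the largest difference between true and false positive rates that an adversary can achieve in Experiment 1.

Equivalently, $\mathrm{Adv}_k$ is the total variation distance between the adversary's two possible views. Step 2 makes the training points exchangeable given $(f,\beta)$. Hence $\mathrm{Adv}_k$ also bounds the advantage for any set of at most $k$ known inputs and any target outside that set.

## 3 Theoretical Results

### 3.1 From Advantage to Expectations

Both lower bounds start from two elementary facts.

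**Proposition 3.1.**

(i) *For $\theta=\mathbb E[\beta\mid f]$, we have $G\le\mathbb E\|\beta\|^2-\mathbb E\|\theta-\beta\|^2=\mathbb E\|\theta\|^2=\mathbb E\langle\theta,\beta\rangle$.*

(ii) *Suppose $P_1$ and $P_0$ are within total variation distance $\delta$. There are $[0,1]$-valued functions $\phi_1,\phi_0$ with $\mathbb E_1\phi_1,\mathbb E_0\phi_0\le\delta$ such that every integrable $T$ satisfies*
$$\mathbb E_1T-\mathbb E_0T=\mathbb E_1[T\phi_1]-\mathbb E_0[T\phi_0].$$

*Proof.* For (i), the best predictor of $\langle x,\beta\rangle$ from $(f,x)$ is $\langle x,\theta\rangle$. For (ii), take $\phi_m=1-d(P_1\wedge P_0)/dP_m$. ∎

### 3.2 The Threshold and the Optimal Risk

Let $p/n\to\gamma\in(0,\infty)$, and let the empirical distribution of the $\omega_l$ converge to $H$. Fix $\sigma>0$ and write $\eta=\eta(\omega)=\sigma^2/\omega$. Define $G^*=0$ if $\gamma\ge1$. If $\gamma<1$, define
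$$
G^*=\max_{\tau,\ell>0}\left\{\int\omega\,\frac{\tau}{\tau+\eta}\Big(1-\frac\eta\ell\Big)_+dH\ :\ \ \tau+\int\frac{(\ell-\eta)_+}{\tau+\eta}\,dH\le\frac1\gamma-1\right\}.\tag{1}
$$
The proof shows that this maximum is attained and positive.

**Theorem 3.2.**

(a) *Fix any $\kappa\in(0,1)$. Every sequence of learners with $\mathrm{Adv}_{\lfloor\kappa n\rfloor}\to0$ satisfies $\limsup G\le G^*$.*

(b) *There is a sequence of polynomial-time learners with $\mathrm{Adv}_{n-1}\to0$ and $G\to G^*$.*

*In particular, if $\Omega=I$, the optimal gain is*
$$
G^*=\frac{(\gamma^{-1/2}-1)_+^2}{(\gamma^{-1/2}-1)_+^2+\sigma^2}.\tag{2}
$$

**Remark 3.3.** The optimum does not depend on $\kappa$. Protecting against an adversary who knows one percent of the inputs costs as much as protecting against one who knows them all.

**Remark 3.4.** Some knowledge of $\beta$ is necessary for (a). If $\theta$ is a posterior sample, then $(X,\theta)$ has the same law as $(X,\beta)$. Thus $\theta$ is independent of $X$ at every $p$, although a multiple of it has positive gain. (Posterior sampling is studied as a privacy mechanism in [14].) The problem statement of [1] gives the adversary the data distribution, while its main calculation averages over $\beta$. For statements about all learners, this distinction matters.

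To interpret (2), recall that in an eigendirection of $W$ with eigenvalue $\lambda$, the Bayes estimator explains a fraction $\lambda/(\lambda+\sigma^2)$ of the signal. Its gain is the average of this fraction over the Marchenko–Pastur law. Equation (2) is the same fraction evaluated at the *bottom* of the spectrum.

The reason is that a model which is more accurate in well-sampled directions reveals which directions were well sampled. A private learner must therefore be as inaccurate everywhere as it is in its worst directions. Once $p\ge n$, the data say essentially nothing about those directions.

### 3.3 The Tradeoff at Positive Advantage

For $Z\sim\mathcal N(0,1)$, set $\psi(\delta)=\mathbb E[Z^2;|Z|>t]$, where $t$ is defined by $\Pr(|Z|>t)=\delta$. Then $\psi(1)=1$ and $\psi(\delta)\asymp\delta\log(e/\delta)$.

**Theorem 3.5.** *Let $p>n$, and let the labels be generated from $(X,X\beta)$ by any random rule. Every learner satisfies*
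$$
G\le\Lambda^2\big(1+\sqrt{\log\Lambda}\big)^2\,\|\Omega\|\,\frac np\,\psi(\mathrm{Adv}_{n-1}).\tag{3}
$$
*For Gaussian inputs and $\Omega\propto I$, one can take $\Lambda=p/(p-n)$. In general one can take $\Lambda=(p/(p-n))^{12K^5}$, provided $p-n\ge12K^5$.*

For isotropic Gaussian data and a linear model $f$, the attack needs only one query. Project the target off the span of the known inputs, normalize it to a unit vector $\nu$, and test the number $f(\nu)\langle\beta,\nu\rangle$.

For Gaussian inputs with $\Omega=I$ and noiseless labels, the best unconstrained gain is $n/p$. The constant in (3) tends to one as $p/n\to\infty$. In that limit, every learner that keeps a $1-o(1)$ share of the best gain has advantage tending to one.

## 4 Mitigating Membership Inference Attacks

### 4.1 Below the Threshold: Noise Addition with Feature Reduction

Least squares is unbiased, so given $\beta$ its law depends on $X$ only through its covariance. We can top up that covariance to a fixed matrix. This device is classical in the comparison of linear experiments [15].

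Fix a diagonal matrix $J\succeq0$ and set $Q=\sigma^2\Omega^{-1}+J$. If $W\succ J$, compute the least squares estimate $\hat\beta$ and release $f=\langle\cdot,Q^{-1}J^{1/2}o\rangle$, where
$$
o=J^{1/2}\hat\beta+\mathcal N\Big(0,\ \frac{\sigma^2}{p}\big(I-J^{1/2}W^{-1}J^{1/2}\big)\Big).
$$
Otherwise release $f=0$.

**Proposition 4.1.** *This learner satisfies*
$$\mathrm{Adv}_{n-1}\le2\Pr(W\not\succ J),\qquad G=\Pr(W\succ J)\cdot\frac1p\sum_l\frac{\omega_lJ_{ll}}{\eta(\omega_l)+J_{ll}}.$$

*Proof.* When $W\succ J$, the added covariance is positive semidefinite, and $o\mid X,\beta\sim\mathcal N(J^{1/2}\beta,\sigma^2I/p)$. Consider an ideal release that always draws $o$ from this law. Jointly with $\beta$, it is independent of $X$, so its advantage is zero. It can be coupled to agree with the real release whenever $W\succ J$. Finally, $Q^{-1}J^{1/2}o$ is the posterior mean given $o$, with error covariance $\sigma^2Q^{-1}/p$. ∎

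The optimal choice is asymptotically $J=j(\Omega)$, where $(\tau,\ell)$ solves (1) and
$$
j(\omega)=\frac{\tau(\ell-\eta)_+}{\tau+\ell}.\tag{4}
$$
This combines the two defenses compared in [1]. Features with $\omega\le\sigma^2/\ell$ are left out of the released model, much as in Pinsker's filter [16], and the rest receive noise. The omitted features are still included in the regression, which keeps them from leaking through the labels.

### 4.2 Above the Threshold: Discarding Data

**Proposition 4.2.** *Let the inputs be Gaussian, $\Omega=I$, $p/n\to\gamma$ and $\delta\in(0,1]$. There is a learner that uses only the points with large $|y_i|$ and satisfies*
$$\limsup\mathrm{Adv}_{n-1}\le\delta,\qquad G\to\frac{\psi(\delta/2)}{\psi(\delta/2)+\gamma(1+\sigma^2)}.$$

Together with Theorem 3.5, this shows that for $\gamma\ge2$ and $\sigma\le1$, the optimal gain at advantage $\delta$ is
$$\Theta\Big(\frac np\,\delta\log\frac e\delta\Big),$$
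with absolute constants. In this regime, no defense improves by more than a constant factor on exposing a few individuals and ignoring everyone else.

## 5 More Complex Models

**Neural network features.** Let $z\sim\mathcal N(0,I_d)$, and let $\varphi:\mathbb R^d\to\mathbb R^p$ be $L$-Lipschitz and centered, with covariance $\Sigma\succeq cI$. For example, $\varphi$ may be the centered last hidden layer of a deep network. Let the regression function be a linear readout of $\varphi(z)$ with $\mathcal N(0,I/p)$ weights.

Take $x=\Sigma^{-1/2}\varphi(z)$ and $\Omega=\Sigma$, in an eigenbasis of $\Sigma$. Gaussian concentration gives the sub-Gaussian bound. The Gaussian Poincaré inequality gives $\Sigma\preceq L^2I$ and
$$\operatorname{Var}(x^\top Mx)\le\frac{4L^2}{c}\,\mathbb E\|Mx\|^2=\frac{4L^2}{c}\|M\|_F^2.$$
So Assumption 2.1 holds, and the threshold falls where the width equals the sample size. The learner may see the raw inputs and use any architecture, since neither affects the posterior of $\beta$ or Proposition 3.1.

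**Random ReLU features.** Let $\varphi(z)$ be the centered version of $\max(V^\top z,0)$, where $V$ has $p\asymp d$ independent uniform unit columns. With high probability $\|V\|=O(1)$. The Hermite expansion gives $\Sigma\succeq c_4^2(V^\top V)^{\circ4}$, where the power is entrywise and $c_4\ne0$. The off-diagonal entries of $(V^\top V)^{\circ4}$ are $O(d^{-2}\log^2d)$ with high probability. Gershgorin's theorem then gives $\Sigma\succeq c_4^2I/2$, so the preceding paragraph applies.

**Partially recorded features.** In the model of [1], $p$ of $D$ isotropic features are used. Suppose the others are unrecorded, and treat them as Gaussian noise of variance $1-p/D$. Then $\Omega=(p/D)I$, and the optimal private gain is asymptotically
$$\frac pD\cdot\frac{(\sqrt n-\sqrt p)_+^2}{(\sqrt n-\sqrt p)_+^2+(1+\sigma^2)D-p}.$$
When $D/n$ is large, the best number of features to record is close to $n/4$.

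## 6 Discussion and Conclusions

The interpolation threshold is known as the point where the risk of least squares peaks. That peak can be removed by regularization. The privacy transition at the same point cannot be removed by any algorithm.

Two questions remain. One is the exact optimal gain at each positive advantage. The other is whether learning with vanishing advantage is possible for classification when $p<n$. Theorem 3.5 covers classification above the threshold, but our defense below it relies on Gaussian label noise.

## Appendix A: Additional Discussions

**Limitations.** The lower bounds use a Gaussian prior and an adversary with more side information than the one analyzed in [1]. We do not claim that the threshold persists when $k=o(n)$. Advantage is an average-case measure, and the defense of Section 4.1 is not guaranteed against adversaries who know labels. Finally, $p$ measures the size of the problem. A learner can always ignore parameters of its own model, so their number alone cannot force leakage.

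## Appendix B: Proofs

### B.1 Tools for Asymptotic Analysis

Write $\alpha=1/\gamma$. Constants $C$ do not depend on $n$. By [17, Theorem 4.6.1], $\|W\|$ has bounded moments of every order, and it exceeds a suitable constant with exponentially small probability.

We use the Marchenko–Pastur theorem [18] in its form for isotropic vectors whose quadratic forms concentrate [19].

**Lemma B.1** ([18, 19]). *Let $j\ge0$ be continuous on $[1/K,K]$, and let $J=j(\Omega)$. The spectral distribution of $W-J$ converges weakly, in probability, to a law $\mu$. For $z>\max j$, its transform $g(z)=\int(\lambda+z)^{-1}d\mu$ satisfies*
$$g(z)=\int\frac{dH}{\zeta(z)-j},\qquad\text{where }\ \zeta(z)=z+\frac{\alpha}{1+g(z)}.$$
*If $j=0$ and $\gamma\ge1$, then $0\in\operatorname{supp}\mu$.*

The next proof adapts the barrier method of [20, 21], with a regularizing shift as in [22].

**Lemma B.2.** *With $J$ as above, let $\tau>\max j$ and $s=\int(\tau-j)^{-1}dH$. Then*
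$$\lambda_{\min}(W-J)\ge\frac{\alpha}{1+s}-\tau-o_P(1).$$

*Proof.* Start from $A=-J$ and $b=-\tau$, and add the matrices $x_ix_i^\top/p$ to $A$ one at a time. We maintain $b<\lambda_{\min}(A)$. With $R=(A-b)^{-1}$, we also keep the potential $p^{-1}\operatorname{tr}R$ from increasing. Its initial value $s_p$ tends to $s$. Fix $L>1+K$ and $0<\varepsilon<1/L$.

Before each addition, while $\|R\|>\varepsilon p$, lower $b$ by $1/(\varepsilon p)$. Each such shift at least halves the top eigenvalue of $R$, so it lowers the potential by at least $\varepsilon/2$. The shifts therefore total at most $2s_p/(\varepsilon^2p)=o(1)$.

Now $\|R\|\le\varepsilon p$. For the next input $x$, set
$$q_1=\frac{x^\top Rx}{p},\qquad q_2=\frac{x^\top R^2x}{\operatorname{tr}R^2},\qquad h=(1-\varepsilon L)^2\,\frac{\min(q_2,L)}{1+q_1}.$$
Add $xx^\top/p$ and raise $b$ by $h/p$. In terms of the old $A$ and $b$, the matrix $R_h=(A-b-h/p)^{-1}$ commutes with $R$ and satisfies $R\preceq R_h\preceq R/(1-\varepsilon L)$. By Sherman–Morrison, the trace changes by
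$$\frac hp\operatorname{tr}(RR_h)-\frac{x^\top R_h^2x/p}{1+x^\top R_hx/p}\le\frac{h\operatorname{tr}R^2}{p(1-\varepsilon L)}-\frac{(1-\varepsilon L)\,x^\top R^2x}{p(1+q_1)}\le0.$$

Given the past, Assumption 2.1 yields $\mathbb Eq_2=1$, $\mathbb Eq_2^2\le1+K$, $\mathbb Eq_1\le s_p$ and $\operatorname{Var}q_1\le K\varepsilon s_p$. Hence
$$\mathbb E[h\mid\text{past}]\ge(1-\varepsilon L)^2\Big(\frac{1-(1+K)/L}{1+s_p}-L\sqrt{K\varepsilon s_p}\Big).$$
Since $0\le h\le L$, Azuma's inequality applies to the sum of the $n$ increments. Let $n\to\infty$, then $\varepsilon\to0$, then $L\to\infty$. ∎

The following is the Kadec–Pełczyński splitting lemma [23].

**Lemma B.3.** *If $N_n\ge0$ have bounded means, then along a subsequence there are $L_n\to\infty$ for which the variables $N_n\mathbf 1\{N_n\le L_n\}$ are uniformly integrable.*

*Proof.* Pass to a subsequence along which $a_L=\lim_n\mathbb E[N_n;N_n\le L]$ exists for each integer $L$, and let $a=\sup_La_L$. Choose $L_n\to\infty$ so slowly that $\mathbb E[N_n;N_n\le L_n]\to a$. Then $\mathbb E[N_n;L<N_n\le L_n]\to a-a_L$, which vanishes as $L\to\infty$. ∎

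We next analyze the program (1). For $j$ as in (4), we have $\max j<\tau$ and
$$
\frac{j}{\tau-j}=\frac{(\ell-\eta)_+}{\tau+\eta},\qquad
\frac{j}{\eta+j}=\frac{\tau}{\tau+\eta}\Big(1-\frac\eta\ell\Big)_+,\qquad
\frac{\eta+j}{\tau-j}=\frac{\max(\ell,\eta)}{\tau}.\tag{5}
$$
Write $s_r(\zeta)=\int(\zeta-j)^{-r}dH$. The objective in (1) is then $\int\omega j/(\eta+j)\,dH$, and the constraint is $\tau(1+s_1(\tau))\le\alpha$.

**Lemma B.4.** *If $\gamma<1$, there is a pair $(\tau,\ell)$, which we call critical, such that*
$$\tau(1+s_1(\tau))=\alpha,\qquad\int\frac{j}{(\tau-j)^2}\,dH=1.$$
*For this pair, the function $\zeta(z)$ of Lemma B.1 extends analytically from $z>\tau$ to all $z>0$, with values in $(\tau,\infty)$. As $z\downarrow0$, we have $\zeta(z)\to\tau$ and $\zeta'(z)\to\infty$.*

*Proof.* For each $\tau\in(0,\alpha-1)$, a unique $\ell$ gives equality in the constraint of (1). It is continuous and bounded as a function of $\tau$. Where $j>0$, the ratio $\tau/(\tau-j)=(\tau+\ell)/(\tau+\eta)$ lies in $[1,C]$. So $\int j(\tau-j)^{-2}dH$ lies between $(\alpha-1-\tau)/\tau$ and $C(\alpha-1-\tau)/\tau$. The intermediate value theorem gives a critical pair.

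For $\zeta\ge\tau$, define $z(\zeta)=\zeta-\alpha/(1+s_1(\zeta))$. Then $z(\tau)=0$ and $z'=1-\alpha s_2/(1+s_1)^2$. Criticality gives $\tau s_2(\tau)=1+s_1(\tau)$, so $z'(\tau)=0$. Since $s_2^2\le s_1s_3$,
$$z''=2\alpha\,\frac{s_3(1+s_1)-s_2^2}{(1+s_1)^3}>0.$$
Thus $z(\cdot)$ maps $(\tau,\infty)$ onto $(0,\infty)$ with positive derivative. Its inverse has the stated properties, and by Lemma B.1 it equals $\zeta(z)$ for $z>\tau$. ∎

When $\Omega\propto I$, the critical pair has $j=(\sqrt\alpha-1)^2$ and $\tau=\sqrt\alpha(\sqrt\alpha-1)$. We show below that a critical pair attains (1), which gives (2).

### B.2 Proof of Theorem 3.2(b)

If $\gamma\ge1$, release zero. Otherwise take any feasible pair in (1) with positive objective, and use Proposition 4.1 with $J=(1-\varepsilon)j(\Omega)$. Shrinking $j$ strictly decreases $s_1(\tau)$, so Lemma B.2 gives $\Pr(W\succ J)\to1$. Letting $\varepsilon\to0$ slowly gives vanishing advantage, with gain converging to the objective at that pair.

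The next subsection bounds every such limit by the objective at a critical pair. That pair therefore attains the maximum in (1). ∎

### B.3 Proof of Theorem 3.2(a)

We show that privacy makes the learner's error interact with the spectrum of the data as an independent vector would. We then compare that error with the posterior covariance at the bottom of the spectrum.

Assume without loss of generality that $\kappa\le1/2$, and set $k=\lfloor\kappa n\rfloor$. Start from a subsequence attaining $\limsup G$, and pass to further subsequences as needed. If $\gamma<1$, take $j$ from a critical pair. If $\gamma\ge1$, take $j=0$ and $\tau=1$. Put
$$J=j(\Omega),\qquad Q=\sigma^2\Omega^{-1}+J,\qquad\theta=\mathbb E[\beta\mid f].$$
By Jensen's inequality, $\|\theta\|$ has bounded moments of every order.

Choose $C_0>\tau$ so that the event $\mathcal E=\{\|W\|+\|J\|\le C_0\}$ fails with exponentially small probability. For $a=1,2,\dots$, put $z_a=3C_0+1/a$ and $M_a=(\zeta(z_a)-J)^{-1}$. These matrices are uniformly bounded.

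**Removing exposed points.** Vanishing advantage still allows the learner to expose $o(n)$ points completely, so we first remove such points. Define
$$N(x)=\sum_{a\ge1}2^{-a}\langle x,M_aQ\theta\rangle^2.$$
By exchangeability, $\mathbb EN(x_n)\le C\,\mathbb E[\|W\|\|\theta\|^2]\le C$. Take $L_n$ from Lemma B.3, and set
$$\tilde x=x\,\mathbf 1\{N(x)\le L_n\},\qquad A_I=\frac1p\sum_{i\in I}\tilde x_i\tilde x_i^\top-J,\qquad A=A_{[n]}.$$
The number $b$ of removed points satisfies $\mathbb Eb\le Cn/L_n=o(n)$. The map $x\mapsto\tilde x$ depends only on $f$. Hence the adversary can evaluate it, and $A$ is a function of $(X,f)$.

**Lemma B.5.** *Let $v=Q(\theta-\beta)$, or let $v=Q^{1/2}\xi$ with $\xi\sim\mathcal N(0,I/p)$ independent of everything else. For every fixed $a$,*
$$\mathbb E\langle v,(A+z_a)^{-1}v\rangle-\mathbb E\langle v,M_av\rangle\to0.$$

*Proof.* Put $u=M_av$. In both cases the adversary can compute or sample $u$ and $v$, and their norms have bounded moments. The variables $\langle u,\tilde x_n\rangle^2$ are uniformly integrable. For the contribution of $\theta$, this follows from the choice of $L_n$. For $\beta$ and $\xi$, it follows from their independence of $x_n$.

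*Step 1: an attack on subsamples.* Let $I$ contain each element of $[n-1]$ independently with probability $t$. For an integer $d\ge0$, define
$$\Delta_d(t)=\mathbb E\big[\langle u,\tilde x_n\rangle\langle\tilde x_n,A_I^dv\rangle-\langle u,A_I^dv\rangle\big].$$

Fix a set $I$ with $|I|\le k$, and let the adversary compute $T(x)=\langle u,\tilde x\rangle\langle\tilde x,A_I^dv\rangle$. For a fresh input $x'$, we have $\mathbb ET(x')^2\le C$. Isotropy and $\Pr(N(x')>L_n)\le C/L_n$ give
$$\mathbb ET(x')=\mathbb E\langle u,A_I^dv\rangle+o(1).$$
For a member, exchangeability of the points outside $I$ gives
$$\mathbb E\langle\tilde x_n,A_I^dv\rangle^2\le\frac{p}{n-|I|}\,\mathbb E\big[\|W\|\,\|A_I^dv\|^2\big]\le C.$$
By Proposition 3.1(ii) and Cauchy–Schwarz,
$$|\mathbb ET(x_n)-\mathbb ET(x')|\le C\big(\mathbb E[\langle u,\tilde x_n\rangle^2\phi_1]\big)^{1/2}+C\sqrt{\mathrm{Adv}_k},$$
where $\mathbb E\phi_1\le\mathrm{Adv}_k$. Uniform integrability makes the right side $o(1)$, uniformly in $I$.

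For $t<\kappa$, the event $|I|>k$ has exponentially small probability, so $\Delta_d(t)\to0$. Each term in the expansion of $A_I^d$ involves at most $d$ sampling indicators. Therefore $\Delta_d$ is a polynomial in $t$ of degree at most $d$. Lagrange interpolation at $d+1$ fixed points of $[0,\kappa)$ now gives
$$\Delta_d(1)\to0\qquad\text{for every }d.\tag{6}$$

*Step 2: from polynomials to resolvents.* Write $R=(A+z)^{-1}$, $R_i=(A_{[n]\setminus\{i\}}+z)^{-1}$ and $c_i=\tilde x_i^\top R_i\tilde x_i/p$. The resolvent identity gives
$$R_i\tilde x_i=(1+c_i)R\tilde x_i,\qquad R_i-R=(1+c_i)R\tilde x_i\tilde x_i^\top R/p.\tag{7}$$
Extend the inner product bilinearly to complex vectors, and set
$$F(z)=\frac1n\sum_i\big[\langle u,\tilde x_i\rangle\langle\tilde x_i,R_iv\rangle-\langle u,R_iv\rangle\big].$$
On $\mathcal E$, for complex $|z|\ge2C_0$, we have $\|R\|,\|R_i\|\le1/C_0$ and $|c_i|\le1$. Equation (7) and Cauchy–Schwarz give $|F(z)|\le C\|u\|\|v\|$.

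Thus $\mathbb E[F(z)\mathbf 1_{\mathcal E}]$ is analytic and uniformly bounded on this domain. Its coefficient of $z^{-d-1}$ is $(-1)^d\Delta_d(1)+o(1)$. By (6) and Cauchy's estimates,
$$\mathbb E[F(z_a)\mathbf 1_{\mathcal E}]\to0.\tag{8}$$

*Step 3: solving for the resolvent.* Fix $z=z_a$. Let $c_i^0$ be defined like $c_i$, but without removing any points. The input $x_n$ is independent of the other inputs, so Assumption 2.1 and Lemma B.1 give $c_n^0\to g(z)$ in probability.

The numbers $c_i/(1+c_i)$ are the diagonal entries of $\tilde XR\tilde X^\top/p$, where $\tilde X$ has rows $\tilde x_i^\top$. On $\mathcal E$, this matrix differs from its untruncated version by a matrix of bounded norm and rank at most $3b$. Also $c_i,c_i^0\in[0,1]$ on $\mathcal E$, so $\sum_i|c_i-c_i^0|\le Cb$ there. By exchangeability, $c_n\to g(z)$ in probability.

Substitute (7) into $F$. Replacing $c_i$ by $g(z)$ in the first sum changes (8) by at most
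$$C\big(\mathbb E[(c_n-g(z))^2\langle u,\tilde x_n\rangle^2\mathbf 1_{\mathcal E}]\big)^{1/2}=o(1),$$
again by uniform integrability. Replacing $R_i$ by $R$ in the second sum changes it by $O(1/n)$. Since $\alpha/(1+g(z))=\zeta(z)-z$, we obtain
$$\mathbb E\langle u,(A+J)Rv\rangle=(\zeta(z)-z)\,\mathbb E\langle u,Rv\rangle+o(1).$$
Here the indicator of $\mathcal E$ can be dropped because $R$ and $(A+J)R=I+(J-z)R$ are always bounded. Rearranging gives
$$\mathbb E\langle u,v\rangle=\mathbb E\langle(\zeta(z)-J)u,Rv\rangle+o(1),$$
which is the claim. ∎

**Comparison with the posterior.** We have $\mathbb E(\theta_l-\beta_l)^2\le\omega_l/p$ for each $l$. Along a subsequence, therefore,
$$\sum_l\mathbb E(\theta_l-\beta_l)^2\,\delta_{\omega_l}\ \Rightarrow\ e(\omega)\,dH,\qquad0\le e(\omega)\le\omega.$$
Proposition 3.1(i) gives $\lim G\le\int(\omega-e)\,dH$.

Along a further subsequence, let $\mu_1$ and $\mu_2$ be the weak limits of the measures $\mathbb E\langle v,\mathbf 1\{A\in\cdot\}v\rangle$ for the two choices of $v$ in Lemma B.5, in order. Both are supported in $[-C_0,C_0]$. Since $\mathbb Eb=o(n)$, the spectral distribution of $A$ converges to $\mu$. Lemmas B.5 and B.1 give
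$$
\int\frac{d\mu_1}{\lambda+z}=\int\frac{(\eta+j)^2e}{\zeta(z)-j}\,dH,\qquad
\int\frac{d\mu_2}{\lambda+z}=\int\frac{\eta+j}{\zeta(z)-j}\,dH,\qquad
\int\frac{d\mu}{\lambda+z}=\int\frac{dH}{\zeta(z)-j}.\tag{9}
$$
These identities hold at every $z_a$, and hence for all $z>2C_0$ by analyticity.

Given $(X,y,f)$, the covariance of $\beta$ is $(\sigma^2/p)(Q+B)^{-1}$, where $B=W-J$. Moreover,
$$Q(Q+B)^{-1}Q=Q-B+B(Q+B)^{-1}B\succeq Q-B.$$
Both $A$ and $\theta$ are functions of $(X,f)$. So for $v=Q(\theta-\beta)$ and every continuous, compactly supported $h\ge0$,
$$\mathbb E\langle v,h(A)v\rangle\ge\frac{\sigma^2}{p}\,\mathbb E\operatorname{tr}\big[h(A)(Q-B)\big].$$
The matrix $B-A$ has rank at most $b$ and norm at most $\|W\|$, so replacing $B$ by $A$ costs $o(1)$. In the limit we obtain an inequality between measures:
$$d\mu_1\ge\sigma^2\,(d\mu_2-\lambda\,d\mu).\tag{10}$$

**The case $\gamma\ge1$.** Here $j=0$, so (9) says that $\mu_1=(\int\eta^2e\,dH)\,\mu$ and $\mu_2=(\int\eta\,dH)\,\mu$. Because $0\in\operatorname{supp}\mu$, inequality (10) gives
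$$\int\eta^2e\,dH\ge\sigma^2\int\eta\,dH=\int\eta^2\omega\,dH.$$
Since $e\le\omega$, this forces $e=\omega$ almost everywhere. Hence $\lim G\le0$.

**The case $\gamma<1$.** By Lemma B.4, the right sides of (9) are real-analytic on $(0,\infty)$. It follows that all three measures are supported in $[0,\infty)$. Indeed, if one had a negative left endpoint $-c$, its transform would extend analytically across $z=c$ with real values. Stieltjes inversion would then give no mass near $-c$, a contradiction. So (9) holds for all $z>0$.

Integrate (10) against $(\lambda+z)^{-2}$, and evaluate the $\mu_1$ and $\mu_2$ integrals by differentiating (9). This gives
$$\zeta'(z)\int\frac{(\eta+j)^2e-\sigma^2(\eta+j)}{(\zeta(z)-j)^2}\,dH\ \ge\ -\sigma^2\int\frac{\lambda\,d\mu}{(\lambda+z)^2}\ \ge\ -\sigma^2s_1(\tau).$$
Divide by $\zeta'(z)$ and let $z\downarrow0$. By Lemma B.4 and (5),
$$\int\max(\ell,\eta)^2\Big(e-\frac{\sigma^2}{\eta+j}\Big)dH\ge0.$$
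Where $\eta>\ell$, we have $j=0$ and the bracket equals $e-\omega\le0$. Replacing the weight by $\ell^2$ can therefore only increase the integral. Thus $\int e\,dH\ge\int\sigma^2/(\eta+j)\,dH$, and
$$\lim G\le\int\frac{\omega j}{\eta+j}\,dH.$$
The right side is the objective of (1) at the critical pair. ∎

### B.4 Proof of Theorem 3.5

Let $\theta$ be any square-integrable vector determined by $f$, and let $\delta=\mathrm{Adv}_{n-1}$. Put
$$w=\sqrt p\,\Omega^{-1/2}\beta\sim\mathcal N(0,I),\qquad\bar x=\Omega^{1/2}x,\qquad u_0=\Omega^{1/2}\theta.$$
Let $P_i$ be the projection onto the orthogonal complement of $\bar x_1,\dots,\bar x_{i-1}$. Define $\nu_i(x)=P_i\bar x/\|P_i\bar x\|$, with value zero if $P_i\bar x=0$, and write $\nu_i=\nu_i(x_i)$. For a fresh input $x'$, let $S_i=\mathbb E_{x'}[\nu_i(x')\nu_i(x')^\top]$.

**Bounding $S_i$.** For Gaussian inputs and $\Omega\propto I$, we have $\|S_i\|=\rho_i:=1/(p-i+1)$.

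In general, let $r=\operatorname{rank}P_i\ge p-i+1$. The variable $\|P_i\bar x'\|^2$ has mean at least $r/K$ and variance at most $K^3r$. It therefore falls below $r/(2K)$ with probability at most $4K^5/r$. Hence
$$\|S_i\|\le\frac{2K^2+4K^5}{r}\le\rho_i:=\frac{6K^5}{p-i+1}\le\frac12.$$
Put $\Lambda_i=\prod_{l\le i}(1-\rho_l)^{-1}$. In both cases $\Lambda_n\le\Lambda$ and $\sum_i\rho_i\le\log\Lambda$.

**A label-free fingerprinting identity.** Define recursively
$$v_i=(I-S_i)^{-1}u_{i-1},\qquad u_i=(I-\nu_i\nu_i^\top)v_i.$$
Since $S_i=P_iS_iP_i$, induction shows that $u_i$ is orthogonal to $\bar x_1,\dots,\bar x_i$. Given $X$, the component of $w$ orthogonal to all the $\bar x_i$ is centered and independent of $(X\beta,y,f)$. Therefore $\mathbb E\langle u_n,w\rangle=0$.

We also have $u_{i-1}-u_i=(\nu_i\nu_i^\top-S_i)v_i$. Summing over $i$ gives
$$
\sqrt p\;\mathbb E\langle\theta,\beta\rangle=\sum_{i=1}^n\big(\mathbb ET_i(x_i)-\mathbb ET_i(x')\big),\qquad T_i(x)=\langle v_i,\nu_i(x)\rangle\langle w,\nu_i(x)\rangle.\tag{11}
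$$
A blind adversary who knows $x_1,\dots,x_{i-1}$ can compute $T_i$.

**Bounding the sum.** For members and non-members alike, $\langle w,\nu_i(x)\rangle$ is standard normal or zero, given the inputs. Hence $\mathbb E[\langle w,\nu_i(x)\rangle^2\phi]\le\psi(\delta)$ whenever $0\le\phi\le1$ and $\mathbb E\phi\le\delta$. By Proposition 3.1(ii) and Cauchy–Schwarz, the $i$th term of (11) is at most
$$\sqrt{\psi(\delta)}\,\Big(\sqrt{\mathbb E\langle v_i,\nu_i\rangle^2}+\sqrt{\rho_i\,\mathbb E\|v_i\|^2}\Big)$$
in absolute value. The recursion gives
$$\Lambda_i^{-2}\big(\|u_i\|^2+\langle v_i,\nu_i\rangle^2\big)=\Lambda_i^{-2}\|v_i\|^2\le\Lambda_{i-1}^{-2}\|u_{i-1}\|^2.$$
It follows that $\|v_i\|\le\Lambda\|u_0\|$ and, by telescoping, that $\sum_i\langle v_i,\nu_i\rangle^2\le\Lambda^2\|u_0\|^2$. Applying Cauchy–Schwarz over $i$ yields
$$\big(\mathbb E\langle\theta,\beta\rangle\big)^2\le\Lambda^2\big(1+\sqrt{\log\Lambda}\big)^2\,\|\Omega\|\,\frac np\,\psi(\delta)\;\mathbb E\|\theta\|^2.$$
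Taking $\theta=\mathbb E[\beta\mid f]$ and using Proposition 3.1(i) proves (3). ∎

For a linear model we may instead take $\theta$ to be its coefficient vector, since then $G\le(\mathbb E\langle\theta,\beta\rangle)^2/\mathbb E\|\theta\|^2$. In the isotropic Gaussian case $v_i=\Lambda_iP_iu_0$, so $T_i$ is a multiple of the one-query statistic of Section 3.3.

### B.5 Proof of Proposition 4.2

Choose $t$ with $\Pr(|Z|>t)=\delta/2$. Put
$$h(y)=y\,\mathbf 1\{|y|>t\sqrt{1+\sigma^2}\},\qquad\theta_0=\frac1n\sum_ih(y_i)x_i,$$
and release $f=\langle\cdot,c\theta_0\rangle$ for a constant $c$.

Deleting the $n$th summand changes $f$ with probability at most $\delta/2+o(1)$. After this deletion, the two views in Experiment 1 have the same law. Hence $\mathrm{Adv}_{n-1}\le\delta+o(1)$.

Write $\psi=\psi(\delta/2)$. Gaussian conditioning gives
$$\mathbb E[h(y)x\mid\beta]=\frac{\mathbb E[yh(y)\mid\beta]}{\|\beta\|^2+\sigma^2}\,\beta.$$
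Since $\|\beta\|\to1$, we obtain $\mathbb E\langle\theta_0,\beta\rangle\to\psi$. Also $p^{-1}\mathbb E[h(y)^2\|x\|^2]\to(1+\sigma^2)\psi$, so $\mathbb E\|\theta_0\|^2\to\psi^2+\gamma(1+\sigma^2)\psi$. The choice $c=1/(\psi+\gamma(1+\sigma^2))$ gives the stated gain. ∎

## References

[1] J. Tan, B. Mason, H. Javadi, and R. G. Baraniuk, "Parameters or privacy: A provable tradeoff between overparameterization and membership inference," *NeurIPS*, 2022. arXiv:2202.01243.

[2] J. Tan, D. LeJeune, B. Mason, H. Javadi, and R. G. Baraniuk, "A blessing of dimensionality in membership inference through regularization," *AISTATS*, 2023.

[3] V. Dorseuil, J. Atif, and O. Cappé, "Assessing per-sample membership inference vulnerability without retraining," arXiv:2602.15919, 2026.

[4] C. Cheng, J. Duchi, and R. Kuditipudi, "Memorize to generalize: On the necessity of interpolation in high dimensional linear regression," *COLT*, 2022.

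[5] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

[6] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[7] T. T. Cai, Y. Wang, and L. Zhang, "The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy," *Annals of Statistics*, 2021.

[8] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing," *ICML*, 2024.

[9] A. Levi and Y. Dagan, "A theoretical reduction from membership inference to reconstruction attacks against learners," arXiv:2611.11680, 2026.

[10] M. Haghifam, A. Smith, and J. Ullman, "The sample complexity of membership inference and privacy auditing," arXiv:2508.19458, 2025.

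[11] B. Balle, G. Cherubin, and J. Hayes, "Reconstructing training data with informed adversaries," *IEEE Symposium on Security and Privacy*, 2022.

[12] S. Bombari and M. Mondelli, "Privacy for free in the overparameterized regime," *PNAS*, 2025.

[13] S. Yeom, I. Giacomelli, M. Fredrikson, and S. Jha, "Privacy risk in machine learning: Analyzing the connection to overfitting," *IEEE CSF*, 2018.

[14] Y.-X. Wang, S. Fienberg, and A. Smola, "Privacy for free: Posterior sampling and stochastic gradient Monte Carlo," *ICML*, 2015.

[15] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Annals of Statistics*, 1974.

[16] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission*, 1980.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Matematicheskii Sbornik*, 1967.

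[19] A. Pajor and L. Pastur, "On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution," *Studia Mathematica*, 2009.

[20] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, 2012.

[21] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Annals of Probability*, 2013.

[22] D. Chafaï and K. Tikhomirov, "On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence," *Probability Theory and Related Fields*, 2018.

[23] M. I. Kadec and A. Pełczyński, "Bases, lacunary sequences and complemented subspaces in the spaces $L_p$," *Studia Mathematica*, 1962.
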